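# Duel of the Bests: Competing with the Best Vote on Each Question via Concave Majorants

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency, Best-of-N, reward-weighted voting and Majority-of-the-Bests (MoB) all choose an answer from sampled outputs. They differ in how far they trust the reward model, and the right amount of trust varies between questions. We determine the cost of not knowing it, for independent outputs and $K<\infty$ possible answers. Our benchmark is the best *voting rule* for each question: any rule that treats answers symmetrically and never penalizes an answer for an extra vote or a higher reward. We introduce Duel-of-the-Bests (DoB), which uses only the reward ranking, $K$ and a target error $\delta$. Suppose the reward is not hacked: going down the population ranking, the correct answer never trails a wrong one before reaching its largest lead over it. If some voting rule has error $\delta$ with $n$ outputs, then DoB has error $\delta$ with $(4+o(1))(n+\log(1/\delta))$ outputs, provided $\log(1/\delta)\gg\log(Kn)$. No rule achieves a constant below 4. For fixed $K$, fixed small $\delta$ and monotone likelihood ratios, the optimal overhead is a factor of order $\sqrt{\log n}$, which DoB attains. We also give questions that DoB solves but on which MoB has constant error for every fixed subsample size, and questions on which its adaptive version fails with probability tending to one.

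## 1 Introduction

A common way to spend inference compute is to sample many solutions and select one final answer. Self-consistency (SC) counts the answers and ignores rewards (Wang et al., 2023). Best-of-N (BoN) follows the highest reward and ignores counts (Cobbe et al., 2021). Weighted Best-of-N (WBoN) adds up the rewards of each answer (Li et al., 2023).

Rakhsha et al. (2025) connect the two extremes. Their method, MoB, returns the most frequent winner of Best-of-$m$ over bootstrap subsamples. It is SC at $m=1$ and BoN at $m=N$. They prove that the bootstrap estimate is consistent, and propose a data-driven $m$ without a guarantee on the selected answer. Kuang et al. (2025) learn vote weights from labeled data. They report that the best weights vary widely between questions and are hard to predict. Both works lead to the same problem: *using only the unlabeled outputs for one question, how close can we come to the vote that is best for that question?*

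We answer it in three steps.

1. One number $I$ bounds the error exponent of every voting rule on a given question, even a rule tuned with full knowledge of the question. With two answers the bound is attained, and for small $I$ the best vote needs about $\log(1/\delta)/I$ outputs (Theorem 1).
2. We introduce DoB, which does not know the question. Under a monotone likelihood ratio, it has error at most $\delta$ whenever
$$NI\ \ge\ 4\ell+C\sqrt{\ell\log N},\qquad \ell=\log(2K/\delta).$$
With an extra $\log N$ on the right, it suffices that the reward is not hacked (Theorem 2).
3. Already for two answers, no selection rule can improve the constant 4 or the order of the second term (Theorem 3). MoB does not meet this guarantee, with either a tuned or an adaptive $m$ (Theorem 4).

## 2 Background

Fix a question with a set $\mathcal Z$ of $K\ge2$ possible answers, of which $z^*$ is correct. The model generates $N$ independent outputs, each with an answer $Z$ and a reward $R$. We assume that $R$ has no atoms; ties can be broken by independent randomization. The *depth* of an output is $U=1-F(R)$, where $F$ is the distribution function of $R$. It is uniform on $(0,1)$, and small depth means high reward. We write
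$$g_z(u)=\mathbb P(Z=z\mid U=u).$$
A *selection rule* maps the $N$ answer–reward pairs to a possibly random answer. Its *error* is the probability of not returning $z^*$. Logarithms are natural, and $y_+=\max(y,0)$.

**Voting rules.** A selection rule is a *voting rule* if it has two properties.

- *Symmetry.* Renaming the answers renames the selected answer accordingly.
- *Monotonicity.* The probability of selecting $z$ does not decrease when an output's answer is changed to $z$, or when the reward of an output with answer $z$ is raised.

With ties broken uniformly, examples are SC, BoN, and WBoN with any nonnegative nondecreasing transformation of the reward. MoB with a fixed $m$ is also a voting rule. We use its exact form (Rakhsha et al., 2025, Appendix B), a weighted vote in which the $i$-th highest output has weight
$$w_i^{(m)}=\Big(1-\frac{i-1}N\Big)^m-\Big(1-\frac iN\Big)^m. \tag{1}$$
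The total weight of answer $z$ is denoted $\hat\pi_m(z)$.

**Adaptation.** Log-odds weights are optimal when the competence of each voter is known (Nitzan and Paroush, 1982). Berend and Kontorovich (2014) study competences estimated from labels. For language models, Huang et al. (2025) and Di et al. (2025) prove worst-case regret bounds in terms of reward error and coverage. Ota et al. (2026) and Singh and Ray Chowdhury (2026) sequentially certify the winner of a given weighting. Our problem is instead to compete with all weightings on each question.

The closest work is the adaptive nearest neighbor rule of Balsubramani et al. (2019). In the spirit of Lepski (1990), it grows a neighborhood until the majority is significant. We borrow this top-down stopping idea. In our terms, their binary rule needs $O(a^{-1}\log\frac1{a\delta})$ outputs. Here $a$ is the largest $t\gamma^2$ such that the top fraction $t$ has margin $\gamma$ and all smaller top fractions have positive margin. We replace $a$ by a quantity that can be logarithmically larger, compete with every voting rule, and find the exact price of adaptation.

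Our statistic is the isotonic likelihood ratio (Robertson et al., 1988). Wei et al. (2019) found a $\sqrt{\log}$ rate for Gaussian testing against a monotone cone, of which our second term is an analogue.

## 3 Motivation: The Best Possible Vote

For a wrong answer $z$, let $\xi_z=\mathbb I[Z=z^*]-\mathbb I[Z=z]$. Define
$$I_z=1-\inf_w\mathbb E\,e^{-w(U)\xi_z},\qquad I=\min_{z\ne z^*}I_z, \tag{2}$$
where $w$ ranges over bounded, nonnegative, nonincreasing functions.

Call the question **ordered** if, for each wrong $z$, the ratio $g_{z^*}/g_z$ is nonincreasing where $g_{z^*}+g_z>0$. This is the monotone likelihood ratio condition. For ordered questions, Lemma 1 gives
$$I_z=\int_0^1\big(\sqrt{g_{z^*}(u)}-\sqrt{g_z(u)}\big)_+^2\,du. \tag{3}$$
With a perfect reward, $I=\mathbb P(Z=z^*)$, so $(1-I)^N$ is the probability that no output is correct. With a reward independent of the answer, $I_z=(\sqrt{\mathbb P(Z=z^*)}-\sqrt{\mathbb P(Z=z)})_+^2$, which gives the usual exponent of SC.

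**Theorem 1.** *On any question with $I<1$, every voting rule with $n$ outputs has error at least*
$$\tfrac12(1-I)^n\exp\Big(-\sqrt{2nI/(1-I)}\Big).$$
*If $K=2$, the infimum of the error over voting rules is at most $(1-I)^n$.*

The voting rule may be chosen after seeing the whole distribution of the question and its correct answer.

No single rule can match this benchmark on all questions, because the distribution of the outputs does not determine $z^*$. We therefore measure how misleading the top of the ranking is. The population lead of $z^*$ over $z$ at depth $u$ is
$$D_z(u)=\int_0^u(g_{z^*}-g_z).$$
Let $t_z$ be its first maximizer on $[0,1]$, and put
$$h_z=\max_{u\le t_z}\big(-D_z(u)\big),\qquad h=\max_{z\ne z^*}h_z.$$
The question is **unhacked** if $h=0$.

This is a version of the premise behind MoB, that greater selectivity favors the correct answer. It holds if, whenever $z^*$ leads $z$ in some top fraction, it does not trail in any smaller one. The correct answer may still be rare overall. Every ordered question is unhacked.

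## 4 Duel-of-the-Bests

### 4.1 Evidence with the Best Weights in Hindsight

Take two answers $z$ and $z'$, and list their outputs from highest to lowest reward. Write $\sigma_i=+1$ if the $i$-th one has answer $z$, and $\sigma_i=-1$ otherwise. The *evidence* for $z$ in the first $n$ outputs is
$$G_n(\sigma)=\max_{1\ge\lambda_1\ge\dots\ge\lambda_n\ge0}\ \sum_{i=1}^n\log(1+\lambda_i\sigma_i),\qquad G_0=0. \tag{4}$$
This is the log-wealth of a gambler who bets on $z$ with the best nonincreasing stakes in hindsight. The optimal stakes are the positive parts of the slopes of the least concave majorant of the partial sums of $\sigma$ (Lemma 2). All of $G_1,\dots,G_n$ can be computed in $O(n)$ time by pooling adjacent violators.

### 4.2 Correcting for Hindsight

Optimizing the stakes creates evidence even from noise. Let $\eta_1,\eta_2,\dots$ be independent fair signs, and put $\kappa_n=\mathbb E\,G_n(\eta)$. Given $\delta$, set $\alpha=\delta/(2K)$. Let $x\ge0$ be the smallest number with
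$$\mathbb P\Big(\max_{n\le N}\big(G_n(\eta)-\kappa_n\big)>x\Big)\le\alpha. \tag{5}$$
Neither $\kappa_n$ nor $x$ depends on the output distribution.

> **DoB.** In the duel between $z$ and $z'$, answer $z$ *crosses* at time $n$ if $G_n(\sigma)>\kappa_n+x$, and $z'$ crosses if $G_n(-\sigma)>\kappa_n+x$. The first to cross wins. Return the generated answer that wins its duel with every other generated answer. If there is none, return the answer of BoN.

The two sides cannot cross for the first time together. Indeed, $\kappa_n$ is nondecreasing, and $G_n(\sigma)>G_{n-1}(\sigma)$ requires $\sigma_n=+1$. Given the thresholds, DoB takes $O(N\log N+KN)$ time.

### 4.3 Guarantee

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $N\ge2$, $\delta\in(0,1)$ and $\ell=\log(2K/\delta)$.*

*(i) On any question with $NI\ge4\ell+C\sqrt{\ell\log N}+\log N$, the error of DoB is at most $\delta(1+h)^N$. In particular, it is at most $\delta$ if the question is unhacked.*

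*(ii) On any ordered question with $NI\ge4\ell+C\sqrt{\ell\log N}$, the error of DoB is at most $\delta$.*

The proof of (i) also works with arbitrary cutoffs in place of the $t_z$, if the weights in (2) are required to vanish beyond them. For two answers, a top fraction $t$ with margin $\gamma$ then gives $I\ge t\gamma^2/2$. This recovers the pointwise rate of Balsubramani et al. (2019).

**Corollary.** *Suppose some voting rule has error at most $\delta$ on a question, using $n$ outputs.*

*(a) If the question is unhacked, DoB has error at most $\delta$ with $(4+o(1))(n+\log(1/\delta))$ outputs, where $o(1)\to0$ as $\log(1/\delta)/\log(Kn)\to\infty$.*

*(b) If the question is ordered, and $K$ and $\delta<1/2$ are fixed, DoB has error at most $\delta$ with $O(n\sqrt{\log(2n)})$ outputs.*

## 5 Optimality and Conditions for Improvement

The factor 4 has a simple interpretation. A tuned vote only has to distinguish the question from its mirror image, in which two answers are exchanged. An untuned rule must also exclude a near tie at the top, since the answer may then be decided further down. For weak signals, the tie lies halfway to the mirror image in Hellinger distance, and halving a distance divides the exponent by four.

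To state this precisely, let $\rho^*(N,\delta)$ be the infimum of the $\rho$ for which some selection rule has error at most $\delta$ on all ordered two-answer questions with $NI\ge\rho$. The rule need not be a voting rule.

**Theorem 3.** *Let $N\to\infty$, let $\delta=\delta_N\le1/25$, and suppose $L=\log(1/\delta)=o(N)$. Then*
$$\rho^*(N,\delta)=\Theta\big(L+\sqrt{L\log N}\big).$$
*If also $L/\log N\to\infty$, then $\rho^*(N,\delta)=(4+o(1))L$.*

By Theorem 1, a tuned vote solves each of these questions as soon as $NI>L$. Hence the constant in part (a) of the Corollary is optimal, and so is the order in part (b) for $\delta\le1/25$.

**The target error must enter the rule.** Let $Q$ give answer 1 probability $1/3$ at every depth, with answer 2 correct. Let $P$ agree with $Q$, except that its top fraction $\rho/N$ always gives answer 1, which is correct for $P$. Both are ordered, and $P$ has $NI=\rho$. The likelihood ratio of $N$ outputs has second moment $(1+2\rho/N)^N\le e^{2\rho}$ under $Q$. By Cauchy–Schwarz, a rule that solves $P$ half the time errs on $Q$ with probability at least $e^{-2\rho}/4$, however large $N$ is.

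**Hacking must be limited.** Let the top fraction $t<1/2$ give answer 1 and the rest give answer 2. If answer 1 is correct, the question is ordered and $I=t$. If answer 2 is correct, then $h=t$. The two cases produce identical data, so a rule that solves the first fails on the second.

We now return to MoB. Its adaptive version follows Bickel and Sakov (2008). It sets $m_j=\lfloor q^jN\rfloor$ with $q=3/4$, and selects the $m_j\ge1$, $j\ge1$, that minimizes $\|\hat\pi_{m_j}-\hat\pi_{m_{j-1}}\|_1$.

**Theorem 4.** *(i) There is $c>0$ such that, for all large $N$, some ordered two-answer question has the following property. MoB has error at least $1/16$ for every fixed $m\ge1$, while DoB with $\delta=N^{-c}$ has error at most $N^{-c}$.*

*(ii) Let $Nt\to\infty$ and $Nt^3\to0$. Consider the ordered two-answer question on which outputs of depth below $t$ are correct with probability $3/4$ and all others are wrong. It has $I=(1-\sqrt3/2)t$, and the error of adaptive MoB tends to one.*

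In (i), the signal is spread over many reward scales, and one subsample size uses only a few of them. In (ii), the estimates at small $m$ agree because they all miss the correct answer. Adaptive MoB thus fails at all budgets $I^{-1}\ll N\ll I^{-3}$. On the same question, BoN succeeds with probability tending to $3/4$, and for fixed $\delta$, DoB has error at most $\delta$ once $NI\gg\sqrt{\log N}$.

## 6 Conclusion and Future Work

On unhacked questions, one rank-based rule competes with every voting rule. The optimal price is a factor of four at high confidence and small $I$. For ordered questions at fixed high confidence, it is of order $\sqrt{\log N}$.

We have not optimized the constant $C$, and we make no empirical claim about the budgets used in practice. The benchmark also excludes negative vote weights, which Kuang et al. (2025) find useful. Some such restriction is necessary, since an oracle could otherwise choose the minority answer exactly when it is correct. Intermediate benchmarks, and the optimal dependence on $K$, remain open.

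## List of Appendices

- Appendix A computes $I_z$ and $G_n$ in closed form.
- Appendix B bounds the threshold $x$ and proves the four theorems and the Corollary.

## A Closed-Form Calculations

Fix a wrong answer $z$. Re-index depth by $v=\int_0^u(g_{z^*}+g_z)\in[0,V]$. Outputs with answer $z^*$ or $z$ then have density one on $[0,V]$. Let $\mu(v)$ be the conditional mean of their sign $\xi_z$, so that $D(v)=\int_0^v\mu$ is the lead.

Let $\bar D$ be the least concave majorant of $D$, and let $\bar\mu=\bar D'$. The set $\{\bar D>D\}$ is a union of open intervals, which we call *gaps*. On each gap, $\bar\mu$ is a constant in $(-1,1)$, equal to the average of $\mu$ there. Outside the gaps, $\bar\mu=\mu$ almost everywhere.

**Lemma 1.** *We have $I_z=\int_0^V\big(1-\sqrt{1-\bar\mu_+^2}\big)\,dv$. The infimum in (2) is unchanged if $w$ must vanish beyond depth $t_z$.*

*Proof.* The function $\sinh w$ is nonnegative and nonincreasing. Integration by parts therefore gives
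$$1-\mathbb Ee^{-w\xi_z}=\int(1-\cosh w+\mu\sinh w)\le\int(1-\cosh w+\bar\mu\sinh w),$$
with equality if $w$ is constant on each gap. The last integrand is at most $1-\sqrt{1-\bar\mu_+^2}$. This value is approached by $w=\min(M,\operatorname{artanh}\bar\mu_+)$ as $M\to\infty$. These weights are constant on gaps and vanish after the first maximizer of $D$. ∎

For ordered questions $\bar\mu=\mu$. This gives (3), and also
$$\tfrac12\int\mu_+^2\le I_z\le\int\mu_+^2. \tag{6}$$

Next, define
$$\psi(s,\lambda)=\tfrac12\log(1-\lambda^2)+s\operatorname{artanh}\lambda,\qquad \phi(s)=\psi(s,s_+),$$
with $\phi(1)=\log2$. Then $\phi(s)=\sup_{0\le\lambda<1}\psi(s,\lambda)$. For $s\ge0$, it is the relative entropy of a sign with mean $s$ with respect to a fair sign. In particular, $0\le\phi(s)\le s_+^2$.

**Lemma 2.** *$G_n(\sigma)$ is nondecreasing in $n$, and does not decrease if all partial sums of $\sigma$ weakly increase. Let $s_i$ be the slope on $[i-1,i]$ of the least concave majorant of these partial sums on $[0,n]$. Then $G_n(\sigma)=\sum_{i\le n}\phi(s_i)$, attained at $\lambda_i=(s_i)_+$.*

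*Proof.* Appending a zero stake proves monotonicity in $n$. By continuity, we may take the supremum in (4) over $\lambda_1<1$. The objective is $\sum\psi(\sigma_i,\lambda_i)$. Since $\operatorname{artanh}\lambda_i$ is nonnegative and nonincreasing, summation by parts shows that it is monotone in the partial sums. It is therefore at most $\sum\psi(s_i,\lambda_i)\le\sum\phi(s_i)$. The stakes $(s_i)_+$ are constant on each face of the majorant, and $\sigma_i$ averages to the slope on that face, so they give equality. ∎

## B Theoretical Results

### B.1 Evidence Under Fair Signs

Let $S_k=\eta_1+\dots+\eta_k$ and $H_n=\sum_{k\le n}1/k$. For a function $0\le f\le\phi$, define
$$T_n=\sum_{i\le n}f(s_i),\qquad W_k=kf(S_k/k),$$
where the $s_i$ are the slopes of the concave majorant of $S$ on $[0,n]$. For $f=\phi$, we have $T_n=G_n(\eta)$.

We use the theorem of Sparre Andersen and Spitzer, in the form given by Abramson and Pitman (2011). Consider a walk with i.i.d. steps of continuous law. The unordered lengths of the faces of its concave majorant on $[0,n]$ are distributed as the cycle lengths of a uniform permutation of $n$ elements. Given the lengths, the increments of the faces are independent, and a face of length $k$ has the increment law of $k$ steps.

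It follows that $T_n$ has the law of a sum of independent copies of $W_k$, one for each cycle of length $k$. To obtain this for signs, add small Gaussian noise to the steps and let it vanish. We may take $f$ continuous here, because only finitely many slopes occur without the noise.

**Lemma 3.** *We have $\mathbb ET_n=\sum_{k\le n}\mathbb EW_k/k$ and $\mathbb EW_k\le1/2$. For $y>0$,*
$$\mathbb P\big(T_n\ge\mathbb ET_n+1+y+2\sqrt{y(H_n+1)}\big)\le e^{1-y},$$
$$\mathbb P\big(T_n\le\mathbb ET_n-2\sqrt{yH_n}\big)\le e^{1-y}.$$

*Proof.* The expected number of $k$-cycles is $1/k$, and $W_k\le(S_k)_+^2/k$. This proves the first two claims.

Chernoff's bound gives $\mathbb P(W_k\ge y)\le e^{-y}$, so $\mathbb EW_k^j\le j!$. For $\theta<1$, the number $M_k=\mathbb Ee^{\theta W_k}$ therefore satisfies
$$M_k\le\frac1{1-\theta_+},\qquad M_k-1\le\theta\,\mathbb EW_k+\frac{\theta^2}{1-\theta_+}.$$

Let $c_n=\mathbb Ee^{\theta T_n}$, with $c_0=1$. The cycle containing a given element has uniform length, so $c_n=\frac1n\sum_{k\le n}M_kc_{n-k}$. Summing over cycle types gives
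$$c_j=\sum_{a_1+2a_2+\dots=j}\ \prod_k\frac{(M_k/k)^{a_k}}{a_k!}.$$
Hence $\sum_{j\le n}c_j\le\exp(\sum_{k\le n}M_k/k)$. Insert this in the recursion and use $e^{H_n}\le en$:
$$\mathbb Ee^{\theta(T_n-\mathbb ET_n)}\le\frac e{1-\theta_+}\exp\Big(\frac{\theta^2H_n}{1-\theta_+}\Big).$$

Markov's inequality with $\theta=-\sqrt{y/H_n}$ gives the lower tail. For the upper tail, use $\frac1{1-\theta}\le\exp(\theta+\frac{\theta^2}{1-\theta})$ and take $\theta=\sqrt y/(\sqrt y+\sqrt{H_n+1})$. ∎

In particular, $\kappa_N\le H_N/2$ and $\kappa_{2N}\le\kappa_N+1/2$.

**Lemma 4.** *For a universal $C_0$, the threshold in (5) satisfies $x\le\ell+C_0\sqrt{\ell\log N}$.*

*Proof.* We adapt the argument of Ottaviani's maximal inequality. Fix $x'\ge0$, and let $\tau$ be the first $n$ with $G_n(\eta)>\kappa_n+x'$. Condition on the first $n$ signs, on the event $\tau=n\le N$. Then $G_n>G_{n-1}$, so all slopes $s_1,\dots,s_n$ are positive.

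Put $c=1/(2\sqrt n)$, and let $s_i'$ be the slopes of the concave majorant of the next $N$ steps. Use the stakes $\max(s_i,c)$ on the first $n$ steps and $\min((s'_i)_+,c)$ on the next $N$. These stakes are nonincreasing.

An old face with slope $s<c$ now earns $\psi(s,c)\ge-c^2$ per step, instead of $\phi(s)\le c^2$. The total loss is at most $2nc^2=1/2$. A new face with slope $s>c$ earns $\psi(s,c)\ge0$ per step. Thus
$$G_{2N}\ge G_{n+N}\ge G_n-\tfrac12+T',\qquad T'=\sum_{i\le N}\phi(s_i')\,\mathbb I[s_i'\le c].$$

We have $\mathbb E(k\phi(S_k/k))^2\le2$ and $\mathbb P(S_k>ck)\le e^{-k/(8n)}$. Lemma 3 and Cauchy–Schwarz give
$$\mathbb ET'\ge\kappa_N-\kappa_n-\sum_{k>n}\frac{\sqrt2}k\,e^{-k/(16n)}\ge\kappa_N-\kappa_n-23.$$
By the lower tail with $y=2$, we have $T'\ge\mathbb ET'-3\sqrt{H_N}$ with conditional probability at least $1/2$. Summing over $n$,
$$\mathbb P(\tau\le N)\le2\,\mathbb P\big(G_{2N}\ge\kappa_{2N}+x'-24-3\sqrt{H_N}\big).$$
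By the upper tail with $y=\ell+2$, this is at most $\alpha=e^{-\ell}$ when
$$x'=\ell+27+3\sqrt{H_N}+2\sqrt{(\ell+2)(H_{2N}+1)}.$$
Since $\ell\ge\log4$ and $N\ge2$, the claim follows. ∎

### B.2 Proof of Theorem 2

Fix a wrong answer $z$. Let $\sigma$ be the signs of its duel with $z^*$, with $+1$ standing for $z^*$. Let $n_z$ be the number of outputs in this duel with depth at most $t_z$. We show that:

- $z$ crosses by time $n_z$ with probability at most $\alpha(1+h_z)^N$;
- $z^*$ fails to cross by time $n_z$ with probability at most $\alpha$.

If neither event occurs for any $z$, then $z^*$ is generated and wins all its duels. A union bound gives error at most $2K\alpha(1+h)^N=\delta(1+h)^N$.

**Step 1: the wrong answer rarely crosses.** Let $A(u)=\int_0^ug_{z^*}$ and $B(u)=\int_0^ug_z$. Then $B(u)-h_z\le A(u)$ for $u\le t_z$, and $h_z\le B(t_z)$.

Give each $z^*$ output the position $A(U)$, and each $z$ output the position $B(U)-h_z$. Keep the outputs with position at most $B(t_z)-h_z$, and sort them by position. Write $+1$ for $z$ and $-1$ for $z^*$, and pad with independent fair signs to length $N$. Call this sequence $\sigma'$.

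On $[0,B(t_z)-h_z]$, the positions of both answers have density one. Negative positions belong only to $z$, and their number $M$ is $\mathrm{Bin}(N,h_z)$. Given $M$, the sequence $\sigma'$ is therefore a fair sequence conditioned to begin with $M$ plus signs. By (5), its evidence crosses with probability at most $\alpha\,\mathbb E2^M=\alpha(1+h_z)^N$.

Almost surely, the retained $z$ outputs are those of depth at most $t_z$, in their original order. Suppose a $z^*$ output of depth $u$ precedes a retained $z$ output of depth $u'$ in the new order. Then $A(u)<B(u')-h_z\le A(u')$, so $u<u'$, and it also preceded it originally. Each retained $z$ output thus appears no later in $\sigma'$ than in $-\sigma$.

Consequently, the first $n_z$ partial sums of $\sigma'$ dominate those of $-\sigma$. By Lemma 2, a crossing of $z$ by time $n_z$ implies a crossing for $\sigma'$.

**Step 2: the correct answer crosses in case (i).** Let $w$ be admissible in (2) and vanish beyond $t_z$. Put $\lambda=\tanh(w/2)$. Its values at the sorted depths are admissible stakes, so
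$$G_{n_z}(\sigma)\ge\sum_{i=1}^N\log\big(1+\lambda(U_i)\xi_{z,i}\big).$$
For $\xi\in\{-1,0,1\}$ we have the identity
$$\frac1{1+\lambda\xi}=\frac{1+e^{-w\xi}}2.$$
Independence and Lemma 1 give $\mathbb Ee^{-G_{n_z}(\sigma)}\le(1-I_z/2)^N$. By Markov's inequality,
$$\mathbb P\big(G_{n_z}(\sigma)\le\kappa_{n_z}+x\big)\le\exp(\kappa_N+x-NI/2).$$
This is at most $\alpha$ if $NI\ge2\kappa_N+2x+2\ell$. By Lemmas 3 and 4, that follows from the hypothesis of (i).

**Step 3: the correct answer crosses in case (ii).** If $\ell\ge\log N$, the claim follows from (i) after enlarging $C$. Assume $\ell<\log N$. We show that the signal adds to the evidence created by noise, so that $\kappa_n$ cancels.

Condition on the depths of the outputs in the duel, and write $n=n_z$. The signs $\sigma_1,\dots,\sigma_n$ are independent, with means $\mu_1\ge\dots\ge\mu_n>0$. Generate them from fair signs $\eta_i$ by turning each $-1$ into $+1$ with probability $\mu_i$. The indicators $X_i$ of these changes are independent, with means $\mu_i/2$.

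Let $\hat\lambda_i$ be the optimal stakes for $\eta_1,\dots,\eta_n$, and put
$$\beta_i=\frac{\mu_i}4,\qquad \lambda_i=1-(1-\hat\lambda_i)(1-\beta_i),\qquad \zeta_i=\frac{1-\hat\lambda_i}{1+\hat\lambda_i}.$$
The stakes $\lambda_i$ are admissible, and
$$\frac{1+\lambda_i\sigma_i}{1+\hat\lambda_i\eta_i}=\begin{cases}1+\beta_i\zeta_i,&\eta_i=+1,\\ 1-\beta_i,&\sigma_i=-1,\\ (1+\beta_i\zeta_i)/\zeta_i,&X_i=1.\end{cases}$$
Recall that $\log(1+b)\ge b-b^2$ for $|b|\le1/2$, and $\log(1/\zeta)\ge1-\zeta$. In all three cases, the logarithm of the ratio is therefore at least
$$\beta_i\sigma_i-\beta_i^2+(1-\zeta_i)(X_i-\beta_i).$$
The numbers $1-\zeta_i\in[0,1]$ are nonincreasing. Summation by parts yields
$$G_n(\sigma)\ge G_n(\eta)+\underbrace{\sum_{i\le n}(\beta_i\sigma_i-\beta_i^2)}_{\Sigma}+\min_{0\le k\le n}\sum_{i\le k}(X_i-\beta_i). \tag{7}$$

Take $y=\ell+2$ and bound the three terms.

- By Lemma 3, $G_n(\eta)\ge\kappa_n-2\sqrt{yH_N}$ except with probability $e^{1-y}$.
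- Hoeffding's lemma gives $\mathbb Ee^{-\beta_i\sigma_i+\beta_i^2}\le e^{-5\mu_i^2/32}\le1-\mu_i^2/8$. Averaging over the $N$ independent outputs and using (6), we get $\mathbb Ee^{-\Sigma}\le e^{-NI/8}$. So $\Sigma\ge NI/8-y$ except with probability $e^{-y}$.
- We have $\mathbb Ee^{\beta_i-X_i}\le\exp\big(\mu_i/4-(1-e^{-1})\mu_i/2\big)\le1$. By Ville's inequality, the minimum is at least $-y$ except with probability $e^{-y}$.

These probabilities sum to less than $\alpha$. Outside the three events, $z^*$ crosses at time $n$ provided $NI/8>x+2y+2\sqrt{yH_N}$. By Lemma 4 and $\ell<\log N$, the right side is $O(\sqrt{\ell\log N})$. This proves (ii). ∎

### B.3 Proof of Theorem 1 and the Corollary

We use a standard two-point bound.

**Lemma 5.** *Let $P,Q$ be densities with $\int\sqrt{PQ}=1-d>0$. Let $l=\frac12\log(P/Q)$, and let $\tilde{\mathbb E}$ denote expectation under $\sqrt{PQ}/(1-d)$. Then $\tilde{\mathbb E}l^2\le2d/(1-d)$. For any test based on $n$ samples, the two errors sum to at least*
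$$(1-d)^n\exp\Big(-n|\tilde{\mathbb E}l|-\sqrt{2nd/(1-d)}\Big).$$

*Proof.* The first claim follows from $ab\log^2(a/b)\le(a-b)^2$, with $a=\sqrt P$ and $b=\sqrt Q$. The errors sum to at least $\int\min(P^n,Q^n)=(1-d)^n\tilde{\mathbb E}e^{-|\sum l_i|}$. Now apply Jensen's inequality and $\tilde{\mathbb E}|\sum l_i|\le n|\tilde{\mathbb E}l|+(n\tilde{\mathbb E}l^2)^{1/2}$. ∎

*Proof of Theorem 1.* Choose $z$ with $I_z=I$, and use the notation of Appendix A. The answers $z^*$ and $z$ have densities $a=(1+\mu)/2$ and $b=(1-\mu)/2$. Define $\bar a,\bar b$ in the same way from $\bar\mu$. We modify each output independently, in two ways that can only help a voting rule.

First, on a gap $(v_0,v_1)$, the inequality $D\le\bar D$ gives
$$\int_{v_0}^v\frac a{\bar a}\ \le\ v-v_0\ \le\ \int_{v_0}^v\frac b{\bar b},$$
with equality at $v_1$. By the quantile coupling, we can raise the rewards of the $z^*$ outputs within the gap so that their density becomes $b\bar a/\bar b$. Do this on every gap. The conditional mean of the sign is now $\bar\mu$, and the mass of each gap is unchanged.

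Second, where $\bar\mu<0$, randomly change enough answers from $z$ to $z^*$ to make the two densities equal.

Call the resulting law $P$, and let $Q$ be obtained from it by exchanging $z^*$ and $z$. By Lemma 1, $\int\sqrt{PQ}=1-I$. The exchange reverses the sign of $l$, so $\tilde{\mathbb E}l=0$.

Let $\varepsilon$ be the rule's error on the original question. By monotonicity, under $P$ it fails to select $z^*$ with probability at most $\varepsilon$. By symmetry, under $Q$ it selects $z^*$ with probability at most $\varepsilon$. Lemma 5 gives the lower bound.

For $K=2$, the vote with weights $w(U_i)$ is a voting rule. Its error is at most $\mathbb P(\sum w(U_i)\xi_{z,i}\le0)\le(\mathbb Ee^{-w(U)\xi_z})^n$. Take the infimum over $w$. ∎

*Proof of the Corollary.* Let $L=\log(1/\delta)$. If $I<1$, put $y=nI/(1-I)$, so that $1/I=1+n/y$. Since $-\log(1-I)\le I/(1-I)$, Theorem 1 gives $y+\sqrt{2y}\ge L-\log2$.

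In (a), this implies $1/I\le(1+o(1))(n+L)/L$, which also holds when $I=1$. Fix $\epsilon>0$ and let $N=\lceil(4+\epsilon)(n+L)\rceil$. Then $\log N=o(L)$, $\ell=(1+o(1))L$ and $NI\ge(4+\epsilon-o(1))L$, so Theorem 2(i) applies.

In (b), $y$ is bounded below by a positive constant. Hence $1/I=O(n)$, and Theorem 2(ii) applies. ∎

### B.4 Proof of Theorem 3

The upper bounds follow from Theorem 2(ii). For the lower bounds, take $R=1-U$ and describe a two-answer question by $\mu=g_1-g_2$. We use two kinds of ordered questions:

- $\mu$ is nonincreasing and answer 1 is correct. By (6), $I\ge\frac12\int\mu_+^2$.
- $\mu\equiv-\gamma$ and answer 2 is correct. We call this question $Q_\gamma$; it has $I\ge\gamma^2/2$.

**The constant 4.** Assume $L\to\infty$. Fix $0<c<4$ and let $\gamma=\sqrt{2cL/N}$, which tends to zero. Let $P$ have $\mu=\sqrt\gamma$ on $(0,\gamma)$ and $\mu=-\gamma$ elsewhere. Both $P$ and $Q_\gamma$ have $NI\ge cL$.

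The two laws differ only on $(0,\gamma)$. A Taylor expansion gives, in the notation of Lemma 5,
$$d=(1+o(1))\,\gamma\,\frac{(\sqrt\gamma+\gamma)^2}8=(1+o(1))\frac{cL}{4N}.$$
Also $\sup|l|\to0$, and $\tilde{\mathbb E}\sinh l=0$ because both densities integrate to one. Hence $|\tilde{\mathbb E}l|=o(\tilde{\mathbb E}l^2)=o(d)$.

By Lemma 5, the errors of any rule on these two questions sum to at least $e^{-(c/4+o(1))L}$. This eventually exceeds $2\delta$. Therefore $\rho^*\ge(4-o(1))L$.

**The second term.** Let $J=\lfloor\frac18\log_2N\rfloor$. Along any subsequence with $L>J$, the preceding bound already has the required order. Assume $L\le J$. We use the second moment method of Ingster and Suslina (2003).

Put $\gamma=2^{-J-2}$, so that $Q_\gamma$ has $NI\ge N^{3/4}/32$. For $S\subseteq\{2,\dots,J+1\}$, define
$$\Delta_S(u)=\sum_{j\in S}2^{-j}\,\mathbb I[u\le4^j/N].$$
Let $P_S$ have $\mu=\Delta_S-\gamma$. For large $N$,
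$$N\int\Delta_S\Delta_{S'}=\sum_{j\in S,\ j'\in S'}2^{-|j-j'|}.$$
Since $\mu_+\ge\Delta_S/2$, the question $P_S$ has $NI\ge|S|/8$.

Include each index in $S$ independently with probability $p=e^{-3}\sqrt{L/(2J)}$. Let $\bar P$ be the resulting mixture of the laws $P_S^N$. For one output with sign $\xi$, the likelihood ratio of $P_S$ to $Q_\gamma$ is $1+\xi\Delta_S(U)/(1-\xi\gamma)$. With $S'$ an independent copy of $S$,
$$\mathbb E_{Q_\gamma}\Big(\frac{d\bar P}{dQ_\gamma^N}\Big)^2=\mathbb E\Big(1+\frac{\int\Delta_S\Delta_{S'}}{1-\gamma^2}\Big)^N\le\mathbb E\exp\Big(2\sum_{k\in\mathbb Z}2^{-|k|}\,|S\cap(S'+k)|\Big).$$
Now $\sum_k2^{-|k|}=3$, and each intersection size is a sum of at most $J$ independent Bernoulli$(p^2)$ variables. By convexity, the last expression is at most
$$\max_k\mathbb Ee^{6|S\cap(S'+k)|}\le\exp(e^6p^2J)=e^{L/2}.$$

Suppose a rule has error at most $\delta$ whenever $NI\ge\lfloor pJ\rfloor/8$. For large $N$ this includes $Q_\gamma$. By Cauchy–Schwarz, the rule selects answer 1 under $\bar P$ with probability at most $(\delta e^{L/2})^{1/2}=\delta^{1/4}$.

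On the other hand, $|S|\ge\lfloor pJ\rfloor$ with probability at least $1/2$. The same probability is therefore at least $(1-\delta)/2$. This is a contradiction for $\delta\le1/25$. Hence $\rho^*\ge\lfloor pJ\rfloor/8=\Omega(\sqrt{L\log N})$. ∎

### B.5 Proof of Theorem 4

**(i)** Let answer 1 be correct, and take $\mu(u)=\epsilon\min(1,(Nu)^{-1/2})$ with $\epsilon=1/768$. By (6), $NI\ge\frac12\epsilon^2\log N$. For small enough $c$ and large $N$, Theorem 2(ii) applies with $\delta=N^{-c}$.

Fix $m$, write $w_i=w_i^{(m)}$, and let $k=\lceil N/m\rceil$. By (1), the weights sum to one, each is at most $2/k$, and the first $k$ sum to at least $1-1/e$. Hence
$$\sum_i\frac{w_i}{\sqrt i}\le\frac5{\sqrt k}\le8\|w\|_2.$$
For $i\ge2$, the $i$-th smallest depth satisfies $\mathbb E[1/U_{(i)}]=N/(i-1)$. It follows that $\mathbb E\mu(U_{(i)})\le\epsilon\sqrt{2/i}$ for all $i$.

Write the sorted signs as $\sigma_i=\eta_i+2X_i$, as in Step 3 of Appendix B.2. Then $\mathbb E[2\sum w_iX_i]\le12\epsilon\|w\|_2$. Markov's inequality gives
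$$\mathbb P\Big(2\sum w_iX_i\ge\|w\|_2/2\Big)\le24\epsilon=\tfrac1{32}.$$
The Paley–Zygmund inequality, the bound $\mathbb E(\sum w_i\eta_i)^4\le3\|w\|_2^4$ and symmetry give
$$\mathbb P\Big(\sum w_i\eta_i\le-\|w\|_2/2\Big)\ge\tfrac3{32}.$$
Thus $\sum w_i\sigma_i<0$, and MoB is wrong, with probability at least $1/16$.

**(ii)** The value of $I$ follows from (3). With probability tending to one, the number $n$ of outputs with depth below $t$ lies in $[Nt/2,2Nt]$. Condition on such an $n$. Then
$$\hat\pi_m(z^*)=\sum_{i\le n}w_i^{(m)}\chi_i\le2mt,$$
where the $\chi_i$ are independent Bernoulli$(3/4)$ variables. In particular, MoB is wrong if $m<1/(4t)$.

Let $E_j=\hat\pi_{m_{j-1}}(z^*)-\hat\pi_{m_j}(z^*)$. The adaptive rule minimizes $|E_j|$. The grid contains a pair with $m_j=3$ and $m_{j-1}\le5$, for which $|E_j|\le10t$. Success therefore requires some $j$ with $m_j\ge1/(4t)$ and $|E_j|\le10t$.

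Write $E_j=\sum_{i\le n}d_i\chi_i$, where $d_i=w_i^{(m_{j-1})}-w_i^{(m_j)}$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If at least $r$ of the $|d_i|$ are at least $b$, then, for a universal $C_1$,
$$\mathbb P(|E_j|\le10t)\le C_1(1+t/b)/\sqrt r. \tag{8}$$

Fix $j_0$ with $q^{-j_0}\ge14$, and consider $j\ge j_0$ with $m_j\ge1/(4t)$. The number $k_j=N/m_j$ lies in $[q^{-j},2q^{-j}]$ and is at most $4Nt$. For large $N$, we have $m_{j-1}/m_j\in[1.3,1.4]$. The mean value theorem gives
$$\frac mN\Big(1-\frac{im}N\Big)\le w_i^{(m)}\le\frac mN.$$
Hence $d_i\ge1/(6k_j)$ for all $i\le k_j/14$, and these indices are at most $n$. Summing (8) over such $j$ gives
$$O\Big(\sum_j\big(k_j^{-1/2}+tk_j^{1/2}\big)\Big)=O\big(q^{j_0/2}+\sqrt{Nt^3}\big).$$

For each fixed $j<j_0$, we have $w_i^{(m_j)}\to(e^{q^j}-1)e^{-iq^j}$. So $d_i$ has a nonzero limit for all but at most one $i$. Since $n\to\infty$ and $t\to0$, inequality (8) with arbitrarily large $r$ shows that $\mathbb P(|E_j|\le10t)\to0$.

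The limit superior of the success probability is therefore $O(q^{j_0/2})$. Letting $j_0\to\infty$ completes the proof. ∎
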